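# Online Influence Maximization under the Independent Cascade Model with One Bit of Feedback per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

In online influence maximization (OIM), a learner seeds a social network round after round without knowing its edge probabilities. For the independent cascade (IC) model on $n$ nodes, Zhang, Chen, Sun and Zhang obtained regret $\tilde O(n^{7/2}\sqrt T/\gamma)$ from node-level feedback, which reports the activation time of every node. They assume that each node resists all its in-neighbors with probability at least $\gamma$. We show that one bit of this feedback per round is enough, and that no assumption on the probabilities is needed. The bit tells either whether a named node is active after the first step, or whether an anonymous random node is active at the end. With $m$ edges and $K$ seeds, our algorithm has regret $\tilde O(n\sqrt{mKT}+nm^2K)$ against the exact optimum. The leading term is at most $\tilde O(n^{5/2}\sqrt T)$. At long horizons, we prove a matching lower bound for this feedback when $2\le K\le n/324$ and $n\le m\le n^2/K$. We also give a polynomial-time algorithm that attains $\tilde O(nm^{3/2}\sqrt T)$ scaled regret from the same bit with a standard offline oracle.

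## 1 Introduction

Influence maximization asks for a few seed nodes from which a message will spread as widely as possible. In the *independent cascade* (IC) model of Kempe, Kleinberg and Tardos (2003), each edge transmits the message with its own probability. These probabilities are seldom known in advance. In *online influence maximization* (OIM), a learner discovers them while running $T$ campaigns, and its regret is the influence lost relative to the best seed set.

What the learner can achieve depends on what it sees. *Edge-level feedback* reports the outcome of every transmission attempt. *Node-level feedback* reports who became active and when. Zhang et al. (2022) proved that node-level feedback permits regret $\tilde O(n^{7/2}\sqrt T/\gamma)$. Their algorithm calls a pair oracle, which optimizes over seeds and probabilities jointly. It also requires $\prod_{u}(1-p^*(u,v))\ge\gamma>0$ for every node $v$, and $1/\gamma$ can be exponential in $n$.

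Node-level feedback still requires monitoring the whole network at every step of every campaign. Two much smaller measurements are natural. One can *trace* a single user, to see whether the seeds reached that user directly. Or one can *poll* a single anonymous user after the campaign. We allow just one of these two bits per round and call this *one-bit feedback*. Estimating the probabilities by tracing and then committing gives regret of order $T^{2/3}$. Treating each seed set as a separate arm and polling gives about $n\sqrt{n^KT}$. We ask whether $\mathrm{poly}(n)\sqrt T$ is possible.

| Feedback | Assumption on $p^*$ | Regret | Computation | Reference |
|---|---|---|---|---|
| Edge-level | None | $\tilde O(n^3\sqrt T)$ | Standard oracle | Wang and Chen (2017) |
| Node-level | $\gamma>0$ | $\tilde O(n^{7/2}\sqrt T/\gamma+n^2D^3/\gamma^4)$ | Pair oracle | Zhang et al. (2022) |
| One bit | None | $\tilde O(n\sqrt{mKT}+nm^2K)$ | Enumeration | Theorem 2 |
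| One bit | None | $\Omega(n\sqrt{mKT})$ in the stated range | Any | Theorem 3 |
| One bit | None | $\tilde O(nm^{3/2}\sqrt T)$ | Standard oracle | Theorem 4 |

*Table 1: Bounds for the IC model. $D$ is the maximum in-degree. In rows that use an oracle, regret is scaled by the oracle's guarantee.*

**Our contribution.** We answer the question affirmatively. Both bits can be computed from node-level feedback, so Theorem 2 also holds in the setting of Zhang et al. It improves their worst-case bound in three ways: the feedback shrinks to one bit, the assumption disappears, and the leading factor falls from $n^{7/2}/\gamma$ to at most $n^{5/2}$. Theorem 3 shows that the leading term is optimal for one-bit feedback over a wide range of $n$, $m$ and $K$. Like Zhang et al., we do not address running time in the main theorem. Theorem 4 gives a polynomial-time algorithm with a weaker rate.

The main technical ingredient is an estimator that combines traces and polls. It is exactly unbiased. If each edge is traced $N$ times, the traces contribute an error of order $1/N$, rather than $1/\sqrt N$, *on average over seed sets*. The error for the optimal set could be much larger. A fourth-moment argument lets the estimator detect such cases and abstain, and a halving scheme tolerates the abstentions.

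**Related work.** Edge-level feedback was analyzed by Chen et al. (2016), Wang and Chen (2017) and Wen et al. (2017). Vaswani, Lakshmanan and Schmidt (2016) proposed node-level feedback, and Li et al. (2020) obtained $\sqrt T$ regret from it in the linear threshold model. For the IC model, the closest work is that of Zhang et al. (2022) and of Yang and Truong (2021), who treat edges with features under regularity conditions. Agarwal, Deolankar and Ghuge (2026) recently gave an efficient algorithm that avoids the pair oracle. These works all use full node-level feedback. In particular, the new feature of Theorem 4 is its feedback, not its use of a standard oracle.

For weaker feedback, Nie et al. (2022) obtain $(1-1/e)$-scaled regret of order $T^{2/3}$ from the reward alone. Lugosi, Neu and Olkhovskaya (2019) use local observations to choose one seed in particular random graph models.

We borrow several ideas:

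- Seeding single nodes to measure edges is the initialization of Zhang et al.
- Following a rough estimate by a linear bandit appears in Jun et al. (2019).
- Cancelling a first-order error on independent data is the principle of debiased estimation (Chernozhukov et al. 2018).
- Using the range of independent estimates as a confidence interval is the method of Kuchibhotla, Balakrishnan and Wasserman (2024).
- Our outer loop combines median elimination (Even-Dar, Mannor and Mansour 2006) with the accuracy levels of Auer (2002).

## 2 Preliminaries

### 2.1 Notations

We write $\|x\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $\|Z\|_q=(\mathbf E|Z|^q)^{1/q}$ for a random variable $Z$. The notation $\tilde O$ hides powers of $\log(nT)$. For a set $U$ of coordinates, $x^U=\prod_{e\in U}x_e$, and $\partial_U$ is the mixed partial derivative in those coordinates. Every multilinear polynomial $g$ satisfies

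$$g(x+\xi)=\sum_U\partial_Ug(x)\,\xi^U. \tag{1}$$

If the $\xi_e$ are independent and centered with variances $s_e$, the monomials $\xi^U$ are orthogonal. Hence

$$\mathbf E\,g(x+\xi)^2=\sum_U(\partial_Ug(x))^2s^U. \tag{2}$$

### 2.2 Social Network

The network is a known directed graph $G=(V,E)$ without loops or parallel edges. It has $n$ nodes and $m\ge1$ edges. The vector $p^*\in[0,1]^E$ of edge probabilities is unknown and arbitrary.

### 2.3 Offline Influence Maximization

A cascade with probabilities $p$ is generated by making each edge $e$ *live* independently with probability $p(e)$. For a seed set $S$, the nodes active after step $\tau$ are those joined to $S$ by a directed live path from $S$ of length at most $\tau$. The spread $\sigma(S,p)$ is the expected number of nodes active after step $n-1$.

For $x\in\{0,1\}^E$, let $f_S(x)\in[0,1]$ be the fraction of nodes reachable from $S$ when $x$ indicates the live edges. Extend $f_S$ to a multilinear polynomial on $\mathbb R^E$. Then $f_S(p)=\sigma(S,p)/n$ for $p\in[0,1]^E$. Put

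$$\mathcal S=\{S\subseteq V:|S|\le K\},\qquad L=1+\ln|\mathcal S|=O(K\log n),\qquad \mu_S=f_S(p^*).$$

Fix a maximizer $S^{\rm opt}$ of $\mu_S$ over $\mathcal S$, with value $\mu^*$.

A *standard $(\alpha,\beta)$-oracle* takes $p$ and returns a set $S\in\mathcal S$. On each call, with probability at least $\beta$, it achieves $\sigma(S,p)\ge\alpha\max_{S'\in\mathcal S}\sigma(S',p)$.

### 2.4 Online Influence Maximization

The horizon $T\ge2$ is known. In round $t$ the learner picks $S_t\in\mathcal S$ and one of two queries. A fresh cascade $(S_{t,0},\dots,S_{t,n-1})$ is then generated, and only the answer to the query is revealed.

- **Trace.** The learner names a node $v$ and receives $\mathbf 1\{v\in S_{t,1}\}$.
- **Poll.** The learner receives $\mathbf 1\{v\in S_{t,n-1}\}$ for a uniformly random node $v$ whose identity is hidden. This bit has mean $\mu_{S_t}$.

The $\kappa$-scaled regret is

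$$R_\kappa(T)=n\,\mathbf E\sum_{t=1}^T(\kappa\mu^*-\mu_{S_t}).$$

We write $R(T)=R_1(T)$. An upper bound on $R(T)$ also bounds $R_{\alpha\beta}(T)$ for all $\alpha,\beta\in[0,1]$.

## 3 OIM Algorithm with One-Bit Feedback

Seeding $\{u\}$ and tracing $v$ gives a Bernoulli sample of the edge $(u,v)$. A *pilot of size $N$* takes $N$ such samples of every edge, which uses $mN$ rounds. It returns the vector of sample means, with an independent uniform sign times $1/N$ added to each coordinate. The signs control fourth moments when a probability is near $0$ or $1$. The result may leave $[0,1]^E$, which is harmless because $f_S$ is a polynomial.

Near a pilot $x^0$, the value $\mu_S$ is approximately an affine function of $p^*$ with gradient $\nabla f_S(x^0)$. Polls therefore resemble a linear bandit in dimension $m$. Treating the approximation error as arbitrary misspecification can amplify it by $\sqrt m$ (Lattimore, Szepesvári and Weisz 2020). Instead, Algorithm 2 splits the vector $(\mu_S)_S$ in two. Polls estimate its projection on the span of the gradient coordinates, and a fresh pilot estimates the remainder. The procedure abstains, returning $\bot$, when independent repetitions disagree.

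The parameters are

$$\epsilon_i=2^{-i},\quad \delta=T^{-3},\quad \nu=\frac1{4\lceil\log_2T\rceil},\quad J=\lceil2048\ln(2/\delta)\rceil,\quad \Lambda=\frac{224J}{\nu}.$$

Let $H$ be the least positive integer with $4^H\ge T/(mLJ\Lambda)$. Note that $H\nu\le1/4$.

---

**Algorithm 1: Trace-and-Poll** (halted after $T$ rounds)

Set $c_0=0$. For each *phase* $k=1,\dots,H$:

1. Set $\mathcal A\leftarrow\mathcal S$.
2. While $\mathcal A\ne\emptyset$, run the following *epoch*.
   - Set $a\leftarrow|\mathcal A|$ and $\mathcal B\leftarrow\mathcal A$.
   - For $i=1,\dots,k$:
     - Compute $y\leftarrow\mathrm{Estimate}(\mathcal B,\epsilon_i)$.
     - Remove the sets with $y_S=\bot$ from $\mathcal B$. They stay in $\mathcal A$.
     - *Threshold rule.* Remove the sets $S\in\mathcal B$ with $y_S<c_{k-1}-\epsilon_i$ from both $\mathcal B$ and $\mathcal A$.
     - If $|\mathcal B|<a/2$, end the epoch at once.
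   - *Median rule.* List $\mathcal B$ as $B_1,\dots,B_b$ in nondecreasing order of the latest $y$, and let $j=\lceil b/2\rceil$. Record the pair $(y_{B_j}-\epsilon_k,\{B_j,\dots,B_b\})$. Remove $B_1,\dots,B_j$ from $\mathcal A$.
3. Let $(c_k,\mathcal C_k)$ be the record of this phase with the largest first entry, or $(0,\mathcal S)$ if there is none.

In each remaining round, play a uniformly random member of $\mathcal C_H$.

---

**Algorithm 2: Estimate$(\mathcal B,\epsilon)$**

1. Set $b=|\mathcal B|$, $N=\max\{4m,\lceil\sqrt\Lambda/\epsilon\rceil\}$ and $M=\lceil\Lambda m/\epsilon^2\rceil$. Write $f(x)=(f_S(x))_{S\in\mathcal B}$.
2. Take a pilot $x^0$ of size $N$. Let $P\in\mathbb R^{\mathcal B\times\mathcal B}$ be the orthogonal projection onto $\mathrm{span}\{\partial_ef(x^0):e\in E\}$. Put $h(x)=(I-P)f(x)$ and $\ell_S=bP_{SS}$.
3. For $j=1,\dots,J$, take a fresh pilot $x^j$ of size $N$. Then play $M$ fresh independent uniform members $B_1,\dots,B_M$ of $\mathcal B$, with poll answers $Y_1,\dots,Y_M$. For every $S\in\mathcal B$, set
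$$y_S^j=h_S(x^j)+\frac bM\sum_{i=1}^MP_{S,B_i}Y_i .$$
4. Return $y_S=y_S^1$ if $\ell_S\le2m/\nu$ and $\max_jy_S^j-\min_jy_S^j\le\epsilon/2$. Otherwise return $y_S=\bot$.

---

Phase $k$ finds $\mu^*$ to within $2\epsilon_k$. Its inner loop ensures that long, accurate calls are spent only on families whose average value is already close to $\mu^*$.

## 4 Regret Analysis

We begin with the guarantee of Algorithm 2, which is proved in Appendix A. Say that a call *misjudges* $S$ if $y_S\ne\bot$ and $|y_S-\mu_S|>\epsilon$.

**Theorem 1.** *Let $\mathcal B\subseteq\mathcal S$ be nonempty and $\epsilon\in(0,1]$. Conditionally on the history before a call $\mathrm{Estimate}(\mathcal B,\epsilon)$:*

*(a) each fixed $S\in\mathcal B$ is misjudged with probability at most $\delta$;*

*(b) the expected number of sets that receive $\bot$ is at most $\nu|\mathcal B|$.*

For the analysis, let Algorithm 1 continue past round $T$, and charge only its first $T$ rounds. Let $\mathcal E$ be the event that none of the first $T$ calls misjudges $S^{\rm opt}$, and none of them misjudges more than a $1/(8T)$ fraction of its input. Theorem 1(a) and Markov's inequality give

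$$\Pr[\overline{\mathcal E}]\le T(\delta+8T\delta)\le9/T. \tag{3}$$

For a nonempty family $\mathcal B$, define $\mathrm{gap}(\mathcal B)=\mu^*-|\mathcal B|^{-1}\sum_{S\in\mathcal B}\mu_S$.

**Lemma 1.** *Suppose that $\mathcal E$ holds.*

*(a) Every phase $k$ that ends by round $T$ satisfies $\mu^*-2\epsilon_k\le c_k\le\mu^*$ and $\mathrm{gap}(\mathcal C_k)\le2\epsilon_k+1/T$.*

*(b) Every call $\mathrm{Estimate}(\mathcal B,\epsilon_i)$ that starts by round $T$ satisfies $\mathrm{gap}(\mathcal B)\le8\epsilon_i+1/T$.*

*Proof.* (a) The bounds on $c_k$ hold for $k=0$, and we use induction. Consider a record $(c,\mathcal C)$ of phase $k$, made in an epoch that began with $a$ sets. Then $|\mathcal C|\ge a/4$, and the last call misjudged at most $a/(8T)$ sets. So all but a $1/(2T)$ fraction of $\mathcal C$ satisfy $\mu_S\ge y_S-\epsilon_k\ge c$. It follows that

$$c\le\mu^*\qquad\text{and}\qquad \mathrm{gap}(\mathcal C)\le\mu^*-c+1/T.$$

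The phase ends with $\mathcal A$ empty, so $S^{\rm opt}$ is removed at some point. The threshold rule cannot remove it, because a numerical estimate of it at level $i$ is at least $\mu^*-\epsilon_i\ge c_{k-1}-\epsilon_i$. Hence the median rule removes it. The record made at that moment has $c\ge y_{S^{\rm opt}}-\epsilon_k\ge\mu^*-2\epsilon_k$. This proves (a).

(b) The case $i=1$ is trivial. For $2\le i\le k$, the input has at least $a/2$ members, so the preceding call misjudged at most a $1/(4T)$ fraction of them. Each other member passed the threshold rule with a correct estimate. By (a), it satisfies

$$\mu_S\ge c_{k-1}-2\epsilon_{i-1}\ge\mu^*-2\epsilon_{k-1}-2\epsilon_{i-1}\ge\mu^*-8\epsilon_i.\qquad\square$$

**Lemma 2.** *The expected number of epochs in each phase is $O(L)$.*

*Proof.* Condition on the start of an epoch with $a$ sets. By Theorem 1(b), at most $H\nu a\le a/4$ sets receive $\bot$ during the epoch in expectation. Every other set that survives in $\mathcal A$ belongs to the final $\mathcal B$. At most $a/2$ of those survive, whether the epoch ends early or by the median rule.

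The expected size of $\mathcal A$ after $r$ epochs is therefore at most $|\mathcal S|(3/4)^r$. The expected number of epochs is at most $\sum_{r\ge0}\min\{1,|\mathcal S|(3/4)^r\}=O(L)$. $\square$

**Theorem 2.** *For every graph, every $K$ and every $p^*\in[0,1]^E$, Algorithm 1 uses one-bit feedback and satisfies*

$$R(T)=O\Big(n\sqrt{mKT\log n\,\log^3T}+nm^2K\log n\,\log^3T\Big).$$

*Proof.* We have $J\Lambda=O(\log^3T)$ and $H^2J=O(\log^3T)$. If $T<mLJ\Lambda$, the bound follows from $R(T)\le nT$. Otherwise

$$\sqrt{T/(mLJ\Lambda)}\le2^H\le2\sqrt{T/(mLJ\Lambda)}. \tag{4}$$

Charge $1$ to each pilot round. Charge $\mathrm{gap}(\mathcal B)$ to each round that plays a uniform member of a family $\mathcal B$. By the tower rule, $R(T)/n$ is at most the expected total charge. By (3), the event $\overline{\mathcal E}$ contributes at most $9$.

On $\mathcal E$ we apply Lemma 1. Its $1/T$ terms add up to at most $1$. Apart from these, a call at level $i$ is charged at most

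$$(J+1)mN+8\epsilon_iJM=O(Jm^2+J\Lambda m2^i).$$

An epoch of phase $k$ is thus charged $O(kJm^2+J\Lambda m2^k)$. The rounds after phase $H$ are charged at most $2\epsilon_HT$. Lemma 2 now gives

$$R(T)/n=O\big(LH^2Jm^2+LJ\Lambda m2^H+T2^{-H}\big).$$

By (4), the last two terms are $O(\sqrt{mLJ\Lambda T})$. $\square$

The additive term can be absorbed at a small cost, which gives an improvement over $n^{7/2}\sqrt T$ at every horizon.

**Corollary 1.** *For every $T$, one-bit feedback permits regret $\tilde O(nm^{3/4}\sqrt{KT})\le\tilde O(n^3\sqrt T)$.*

*Proof.* For $T\ge m^{5/2}K$, use Theorem 2. For $T\le m$, the bound is trivial. Otherwise, trace each edge $N_0=\lceil(T/m)^{2/3}L^{1/3}\rceil$ times and arrange the bits into $N_0$ independent live-edge graphs. Commit to the set with the best average reach on these graphs. By Hoeffding's inequality and a union bound, its expected gap is $O(\sqrt{L/N_0})$. The regret is $O(n(mL)^{1/3}T^{2/3})$, which is within the claim because $T<m^{5/2}K$. $\square$

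The next theorem, proved in Appendix B, shows that the leading term of Theorem 2 is optimal up to logarithms.

**Theorem 3.** *Let $2\le K\le n/324$, $n\le m\le n^2/K$ and $T\ge n^6m^5$. There is a graph with $n$ nodes and at most $m$ edges on which every algorithm with one-bit feedback has*

$$R(T)\ge n\sqrt{mKT}/1080$$

*for some $p^*$. This remains true if every round reveals both the poll and the whole set $S_{t,1}$.*

In this range, the minimax regret for one-bit feedback is therefore $\tilde\Theta(n\sqrt{mKT})$. Theorem 3 makes no claim about learners that see the full cascade. Likewise, our comparison with Zhang et al. concerns their worst-case bound. Their graph-dependent bound can be smaller than ours on favorable graphs.

Algorithm 1 enumerates $\mathcal S$. Appendix C avoids this at the price of a larger polynomial.

**Theorem 4.** *Given a standard $(\alpha,\beta)$-oracle for $G$, there is an algorithm with one-bit feedback that satisfies*

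$$R_{\alpha\beta}(T)=O\big(nm^{3/2}\sqrt T\log^4(2mT)\big)$$

*for every $p^*\in[0,1]^E$. It uses $\mathrm{poly}(n,T)$ arithmetic operations and at most $2m$ oracle calls per round.*

## 5 Conclusion

One bit per round suffices for $\mathrm{poly}(n)\sqrt T$ regret in the IC model with arbitrary edge probabilities, and we have determined the optimal leading term over a wide range of parameters. The proof of Theorem 2 uses neither monotonicity nor submodularity. It applies to any known $[0,1]$-valued reward of the seeds and the live edges, with the poll replaced by any unbiased $[0,1]$-valued signal of that reward.

Three questions remain open here. Can the additive term $nm^2K$ be removed? What is the optimal rate when $m>n^2/K$? Can an oracle-efficient algorithm match Theorem 2?

# Appendix

## A Proof of Theorem 1

Let $x$ be a pilot of size $N\ge4m$, and put $\xi=x-p^*$ and $v_e=p^*(e)(1-p^*(e))$. The coordinates of $\xi$ are independent and centered, with variances

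$$s_e=v_e/N+1/N^2.$$

The degree-$d$ part of $f_S(p^*+\xi)$, as a polynomial in $\xi$, has second moment

$$W_d(S)=\sum_{|U|=d}(\partial_Uf_S(p^*))^2s^U.$$

Since $P$ is an orthogonal projection of rank at most $m$,

$$b\sum_{S'}P_{SS'}^2=\ell_S,\qquad \sum_{S'}|P_{SS'}|\le\sqrt{\ell_S},\qquad \frac1b\sum_S\ell_S\le m. \tag{5}$$

Given $x^0$, each term $bP_{S,B_i}Y_i$ has mean $(Pf(p^*))_S$ and second moment at most $\ell_S$. Also $h(p^*)+Pf(p^*)=f(p^*)$. Therefore

$$y_S^j-\mu_S=h_S(x^j)-h_S(p^*)+\omega_S^j. \tag{6}$$

Given $x^0$, the poll noise $\omega_S^j$ is centered, is independent of $x^j$, and has variance at most $\ell_S/M$.

We need three lemmas, which are proved in the subsections below.

**Lemma 3.** *For every $S$, we have $\sum_{d\ge0}N^dW_d(S)\le2$.*

**Lemma 4.** *For every $j$, we have $\frac1b\sum_{S\in\mathcal B}\mathbf E(y_S^j-\mu_S)^2\le m/M+6/N^2$. The expectation includes $x^0$.*

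**Lemma 5.** *Let $Q$ be a multilinear polynomial in $\xi$ of degree at most two, with no constant term. Then $\Pr[Q\ge0]\ge1/1024$.*

*Proof of Theorem 1(b).* By (5), at most $\nu b/2$ sets have $\ell_S>2m/\nu$. Any other set that receives $\bot$ has $|y_S^j-\mu_S|>\epsilon/4$ for some $j$. By Markov's inequality and Lemma 4, the expected number of such sets is at most

$$\frac{16Jb}{\epsilon^2}\Big(\frac mM+\frac6{N^2}\Big)\le\frac{112Jb}\Lambda=\frac{\nu b}2.\qquad\square$$

*Proof of Theorem 1(a).* Fix $S$ and condition on $x^0$. We may assume $\ell_S\le2m/\nu$, since otherwise $y_S=\bot$. Expand (6) by (1) and write it as $Q_j+Z_j$. Here $Q_j$ collects the terms of degree one and two in $x^j-p^*$. The variable $Z_j$ collects the higher-degree terms and $\omega_S^j$.

By Lemma 3, the part of each $f_{S'}$ of degree at least three has second moment at most $2/N^3$. By (5) and the triangle inequality in $L^2$, the corresponding part of $h_S$ has second moment at most

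$$(1+\sqrt{\ell_S})^2\frac2{N^3}\le\frac{16m}{\nu N^3}\le\frac4{\nu N^2}.$$

Hence

$$\mathbf EZ_j^2\le\frac4{\nu N^2}+\frac{2m}{\nu M}\le\frac{6\epsilon^2}{\nu\Lambda},\qquad \Pr[|Z_j|>\epsilon/2]\le\frac{24}{224J}\le\frac1{2048}.$$

Apply Lemma 5 to $Q_j$ and to $-Q_j$. Each of the events $\{y_S^j\ge\mu_S-\epsilon/2\}$ and $\{y_S^j\le\mu_S+\epsilon/2\}$ then has probability at least $1/2048$. The $J$ repetitions are independent given $x^0$. So, except with probability $2\exp(-J/2048)\le\delta$,

$$\max_jy_S^j\ge\mu_S-\epsilon/2\qquad\text{and}\qquad\min_jy_S^j\le\mu_S+\epsilon/2.$$

If in addition $y_S\ne\bot$, the repetitions lie within $\epsilon/2$ of one another. Thus $|y_S^1-\mu_S|\le\epsilon$. $\square$

### A.1 Proof of Lemma 3

Let $X$ have independent Bernoulli$(p^*(e))$ coordinates, and let $\zeta$ be an independent vector of independent uniform signs. The vector $X+\zeta/\sqrt N$ has mean $p^*$ and coordinate variances $Ns_e$. Apply (2) first around $p^*$, and then conditionally on $X$:

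$$\sum_dN^dW_d(S)=\mathbf Ef_S(X+\zeta/\sqrt N)^2=\mathbf E\sum_U(\partial_Uf_S(X))^2N^{-|U|}.$$

For $U\ne\emptyset$, the derivative $\partial_Uf_S(X)$ is a signed sum of $2^{|U|}$ numbers in $[0,1]$, half with each sign. Its absolute value is at most $2^{|U|-1}$. Since $N\ge4m$, the right side is at most

$$1+\tfrac14\big((1+4/N)^m-1\big)\le1+\tfrac14(\exp(1)-1)<2.\qquad\square$$

### A.2 Proof of Lemma 4

The two parts of (6) are uncorrelated. By (5), the poll noise contributes at most $m/M$ to the average. For the pilot part, (2) gives

$$\mathbf E\big[\|h(x^j)-h(p^*)\|^2\mid x^0\big]=\sum_{U\ne\emptyset}s^U\|(I-P)\partial_Uf(p^*)\|^2.$$

Since $I-P$ is a contraction, the terms with $|U|\ge2$ sum to at most $\sum_S\sum_{d\ge2}W_d(S)$.

For $U=\{e\}$, the definition of $P$ gives $(I-P)\partial_ef(x^0)=0$. The term is therefore at most $s_e\|\partial_ef(p^*)-\partial_ef(x^0)\|^2$. By (2), the expectation of this bound over $x^0$ equals

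$$\sum_{U\ni e,\ |U|\ge2}s^U\|\partial_Uf(p^*)\|^2.$$

Summing over $e$ counts each $U$ exactly $|U|$ times. Combining the two cases and using Lemma 3,

$$\frac1b\mathbf E\|h(x^j)-h(p^*)\|^2\le\frac1b\sum_S\sum_{d\ge2}(d+1)W_d(S)\le2\max_{d\ge2}\frac{d+1}{N^d}=\frac6{N^2}.\qquad\square$$

### A.3 Proof of Lemma 5

We follow the usual induction for Bonami's lemma (O'Donnell 2014, Chapter 9), and then the fourth-moment method (see Alon, Gutin and Krivelevich 2004).

The sample mean for edge $e$ has fourth central moment at most $3v_e^2/N^2+v_e/N^3$. After the sign is added,

$$\mathbf E\xi_e^4\le\frac{3v_e^2}{N^2}+\frac{7v_e}{N^3}+\frac1{N^4}\le4s_e^2.$$

Cauchy–Schwarz gives $|\mathbf E\xi_e^3|\le2s_e^{3/2}$. For real $a$ and $c$, we obtain

$$\mathbf E(a+c\xi_e)^4\le a^4+6a^2c^2s_e+8|a||c|^3s_e^{3/2}+4c^4s_e^2\le(a^2+4c^2s_e)^2,$$

using $8|a||c|^3s_e^{3/2}\le2a^2c^2s_e+8c^4s_e^2$.

Write a multilinear polynomial as $A+\xi_eC$, where $A$ and $C$ do not involve $\xi_e$. Integrating over $\xi_e$ first gives

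$$\|A+\xi_eC\|_4^2\le\|A^2+4s_eC^2\|_2\le\|A\|_4^2+4s_e\|C\|_4^2.$$

By induction on the number of variables, $\|\sum_Uc_U\xi^U\|_4^2\le\sum_U4^{|U|}c_U^2s^U$. In particular, $\|Q\|_4^2\le16\|Q\|_2^2$.

The case $Q=0$ is trivial. Otherwise, Hölder's inequality gives $\|Q\|_2^3\le\|Q\|_1\|Q\|_4^2$, so $\|Q\|_1\ge\|Q\|_2/16$. Since $\mathbf EQ=0$,

$$\frac{\|Q\|_2}{32}\le\frac{\|Q\|_1}2=\mathbf E[Q\,\mathbf 1\{Q>0\}]\le\|Q\|_2\sqrt{\Pr[Q>0]}.\qquad\square$$

## B Proof of Theorem 3

We embed $k$ bandits with $q^2$ arms each, such that near-optimal seed sets reveal only a noisy sum of their rewards. We then use the averaging argument of Auer et al. (2002). Put

$$k=\lfloor K/2\rfloor,\qquad q=\Big\lfloor\tfrac19\sqrt{m/K}\Big\rfloor\ge2,\qquad p_0=\frac1{2m},\qquad\Delta=\frac{nq}{10\sqrt T}.$$

The assumption on $T$ gives $\Delta\le p_0/2$ and $k\Delta\le1/2$.

**Step 1: The graph.** There are $K$ groups. Each has one hub, $q$ candidates and $q$ relays. A candidate has edges of probability one to its own relay and to the hub of its group. The first hub also has edges of probability one to $\lfloor n/3\rfloor$ leaves.

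For $i\le k$, let $u^i_1,\dots,u^i_q$ and $v^i_1,\dots,v^i_q$ be the relays of groups $2i-1$ and $2i$. Add one further node $v_0^i$. For $1\le a\le q$ and $0\le b\le q$, add a *weak* edge $(u_a^i,v_b^i)$ with base probability $p_0$.

Apart from the leaves, this uses $K(2q+1)+k\le3Kq\le n/3$ nodes. The remaining nodes are isolated. There are at most $2Kq^2+n/3\le m$ edges.

An instance is indexed by $z\in(\{1,\dots,q\}^2\cup\{\emptyset\})^k$. If $z_i=(a,b)$, lower the probability of $(u_a^i,v_b^i)$ by $\Delta$ and raise that of $(u_a^i,v_0^i)$ by $\Delta$. If $z_i=\emptyset$, change nothing in pair $i$.

**Step 2: The spreads.** Call a seed set *regular* if it consists of one candidate from each group. Suppose it selects candidates $(a_i,b_i)$ in pair $i$. The weak edges of that pair then contribute $\sum_{b\ne b_i}p^*(u^i_{a_i},v^i_b)$. Its spread is therefore

$$3K+\lfloor n/3\rfloor+kqp_0+\Delta\,|\{i:(a_i,b_i)=z_i\}|. \tag{7}$$

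An irregular set reaches at most $3K-1$ non-leaf nodes through edges of probability one. Weak edges end at nodes without outgoing edges, and their probabilities sum to at most $1/2$. Hence every irregular round has regret at least $1/2$.

Let $T_{i,w}$ count the regular rounds that select $w$ in pair $i$. If no coordinate of $z$ is $\emptyset$, then (7) and $k\Delta\le1/2$ give

$$R(T)\ge\Delta\sum_{i=1}^k(T-\mathbf E_zT_{i,z_i}). \tag{8}$$

We will find an instance with regret at least $k\Delta T/2$. So we may assume that every instance has regret at most $k\Delta T$. Every instance then has at most $2k\Delta T$ irregular rounds in expectation.

**Step 3: The information.** Fix $i$ and the other coordinates of $z$. Let $z'$ be obtained by setting $z_i=\emptyset$. We bound the Kullback–Leibler divergence of one round's feedback under $z'$ from that under $z$, using $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

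In a regular round, $S_{t,1}$ is deterministic and does not depend on the instance. The poll mean lies in $[1/3,2/3]$. It changes by $\Delta/n$ if $z_i$ is selected, and is unchanged otherwise. The divergence is at most $5\Delta^2/n^2$ in the first case and zero in the second.

In an irregular round, data processing bounds the divergence by that of the two modified edges. This is at most $2\Delta^2/(p_0/4)=16m\Delta^2$.

By the chain rule, the laws of the whole interaction satisfy

$$\mathrm{KL}(\mathbb P_{z'}\|\mathbb P_z)\le\frac{5\Delta^2}{n^2}\mathbf E_{z'}T_{i,z_i}+32mk\Delta^3T.$$

Average over the $q^2$ values of $z_i$. Since $kq^3\le m^{3/2}$ and $\sqrt T\ge n^3m^{5/2}$, the average is at most $0.05+0.032<1/8$. Pinsker's and Jensen's inequalities yield

$$\frac1{q^2}\sum_{z_i}\mathbf E_zT_{i,z_i}\le\frac T{q^2}+\frac T4\le\frac T2.$$

Averaging (8) over $z$ now gives an instance with regret at least $k\Delta T/2=nkq\sqrt T/20$. The theorem follows from $k\ge K/3$ and $q\ge\sqrt{m/K}/18$. $\square$

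## C Proof of Theorem 4

We linearize once and then use the $\ell_1$ confidence region of Dani, Hayes and Kakade (2008), whose vertices can be passed to the oracle. Put

$$\iota=\ln(2mT),\quad N=\lceil\sqrt{mT}\rceil,\quad r=17\iota\sqrt{m/N},\quad\rho=600\iota^2\sqrt m,\quad B=3\rho\sqrt{m/N}.$$

Note that $TB^2=O(\iota^4m^{3/2}\sqrt T)$. If $B>1$, the trivial bound $nT$ proves the theorem. Assume $B\le1$, so that $r\le B\le1$ and $N\ge m$.

**Step 1: Initial estimate.** Trace each edge $e$ for $N$ rounds, and let $k_e$ be the number of successes. Define

$$\bar p_e=\frac{k_e+1}{N+2},\qquad w_e=\sqrt{\bar p_e(1-\bar p_e)},\qquad\eta_e^*=\frac{p^*(e)-\bar p_e}{w_e}.$$

Let $d_e=|p^*(e)-\bar p_e|$ and $v_e=p^*(e)(1-p^*(e))$. We have $|\bar p_e-k_e/N|\le1/N$. By Bernstein's inequality, with probability at least $1-1/T$, all edges satisfy $d_e\le\sqrt{2v_e\iota/N}+2\iota/N$. Since $v_e\le w_e^2+d_e$, this implies

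$$d_e\le w_e\sqrt{2\iota/N}+d_e/2+3\iota/N.$$

Also $w_e^2\ge1/(5N)$. Hence $|\eta_e^*|\le17\iota/\sqrt N$, and so $\|\eta^*\|\le r$.

**Step 2: Linearization.** Let $p(\eta)$ have coordinates $\bar p_e+w_e\eta_e$ clipped to $[0,1]$, so that $p(\eta^*)=p^*$. We claim that, for $\|\eta\|\le1$,

$$\Big|f_S(p(\eta))-f_S(\bar p)-\sum_ew_e\partial_ef_S(\bar p)\eta_e\Big|\le2\|\eta\|^2. \tag{9}$$

Write $p(\eta)_e=\bar p_e+w_e\eta'_e$, where $|\eta'_e|\le|\eta_e|$. Applying (2) to Bernoulli$(\bar p_e)$ coordinates gives $\sum_U(w^U\partial_Uf_S(\bar p))^2\le1$. By Cauchy–Schwarz, the terms of degree at least two in (1) sum in absolute value to at most

$$\big(\exp(\|\eta'\|^2)-1-\|\eta'\|^2\big)^{1/2}\le\|\eta\|^2.$$

Since $w_e^2\le\min\{\bar p_e,1-\bar p_e\}$, clipping moves coordinate $e$ by at most $(w_e|\eta_e|-w_e^2)_+\le\eta_e^2/4$. As $|\partial_ef_S(\bar p)|\le1$, replacing $\eta'$ by $\eta$ in the linear term costs at most $\|\eta\|^2/4$. This proves (9).

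Next, simulate and store $\mathrm{poly}(n,T)$ live-edge vectors $X$ with probabilities $\bar p$. Let $a_S$ and $\phi_S(e)$ be the sample averages of $f_S(X)$ and $w_e\partial_ef_S(X)$. They can be computed on demand by graph search, and $\|\phi_S\|^2\le m$. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$, all these averages are within $1/((m+1)T)$ of their means. On that event, $g_S(\eta)=a_S+\phi_S^\top\eta$ satisfies

$$|f_S(p(\eta))-g_S(\eta)|\le2\|\eta\|^2+1/T\qquad\text{for all }S\in\mathcal S,\ \|\eta\|\le1. \tag{10}$$

**Step 3: The remaining rounds.** With sums over the earlier poll rounds, compute

$$A_t=NI+\sum_s\phi_{S_s}\phi_{S_s}^\top,\qquad\hat\eta_t=A_t^{-1}\sum_s\phi_{S_s}(Y_s-a_{S_s}).$$

Factor $A_t^{-1}=C_tC_t^\top$ with $C_t$ square. The $2m$ *vertices* are $\hat\eta_t\pm\rho\sqrt m\,c$, where $c$ ranges over the columns of $C_t$. For each vertex $\eta$, call the oracle on $p(\eta)$ to obtain a set $S$. Among the resulting pairs, choose $(S_t,\eta_t)$ maximizing $g_S(\eta)$. Play $S_t$ and poll to obtain $Y_t$.

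**Step 4: Confidence region.** We use two results of Abbasi-Yadkori, Pál and Szepesvári (2011, Theorem 1 and Lemma 11). They apply because the noises $\omega_s=Y_s-\mu_{S_s}$ are conditionally centered and $1$-sub-Gaussian, and $\|\phi_S\|^2\le m\le N$. First, with probability at least $1-1/T$, for all $t$,

$$\Big\|\sum_s\phi_{S_s}\omega_s\Big\|_{A_t^{-1}}^2\le m\ln(1+T)+2\ln T\le3m\iota.$$

Second, it always holds that

$$\sum_t\|\phi_{S_t}\|_{A_t^{-1}}^2\le2m\ln(1+T). \tag{11}$$

By (10), the errors $b_s=\mu_{S_s}-g_{S_s}(\eta^*)$ are at most $2r^2+1/T$ in absolute value. Since $\sum_s\phi_{S_s}\phi_{S_s}^\top\preceq A_t$, we have $\|\sum_s\phi_{S_s}b_s\|_{A_t^{-1}}\le(\sum_sb_s^2)^{1/2}$. The identity $A_t(\hat\eta_t-\eta^*)=\sum_s\phi_{S_s}(\omega_s+b_s)-N\eta^*$ then gives

$$\|\hat\eta_t-\eta^*\|_{A_t}\le\sqrt{3m\iota}+\sqrt T(2r^2+1/T)+\sqrt N\,r\le\rho. \tag{12}$$

Let $\mathcal E_t$ be the event that $\|\eta^*\|\le r$, (10) holds, and (12) holds in round $t$. It has probability at least $1-3/T$, and it is determined before that round's oracle calls.

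**Step 5: Regret.** Condition on a history in $\mathcal E_t$. By (12), the vector $C_t^{-1}(\eta^*-\hat\eta_t)$ has $\ell_1$ norm at most $\rho\sqrt m$. So $\eta^*$ lies in the convex hull of the vertices. Every vertex $\eta$ satisfies

$$\|\eta-\eta^*\|_{A_t}\le2\rho\sqrt m,\qquad\|\eta\|\le r+2\rho\sqrt{m/N}\le B.$$

Thus (10) applies to $\eta^*$ and to all vertices, with error at most $\varepsilon=2B^2+1/T$.

Because $g_{S^{\rm opt}}$ is affine, some vertex $\eta^\circ$ has $g_{S^{\rm opt}}(\eta^\circ)\ge g_{S^{\rm opt}}(\eta^*)$. Hence $f_{S^{\rm opt}}(p(\eta^\circ))\ge\mu^*-2\varepsilon$. The oracle guarantee at $\eta^\circ$, the nonnegativity of spreads, and the choice of $(S_t,\eta_t)$ give

$$\mathbf E\,g_{S_t}(\eta_t)\ge\alpha\beta\mu^*-3\varepsilon.$$

On the other hand,

$$\mu_{S_t}\ge g_{S_t}(\eta^*)-\varepsilon\ge g_{S_t}(\eta_t)-2\rho\sqrt m\,\|\phi_{S_t}\|_{A_t^{-1}}-\varepsilon.$$

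Sum over rounds, and add the $mN$ trace rounds and the failure probabilities. By Cauchy–Schwarz and (11),

$$R_{\alpha\beta}(T)/n\le mN+3+4\varepsilon T+2\rho\sqrt m\sqrt{2mT\ln(1+T)}=O(\iota^4m^{3/2}\sqrt T).\qquad\square$$
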